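# No choice of radii makes the active-set penalty trust-region method with exact steps polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active-set penalty trust-region methods for constrained and bilevel optimization build their model from the constraints that are active or violated at the current point. We prove that no rule for the radius or the penalty parameter makes this scheme polynomial when its Euclidean subproblem is solved exactly. For every $n\ge3$ we construct a feasible system of $6n+3$ linear constraints in $3n+2$ unknowns, with coefficients of $O(n)$ bits. From a given point at distance less than 3 from the solution, every descent run needs at least $2^{n-1}$ accepted steps to reach distance $1/2$. This holds for all radii and all nondecreasing penalty parameters $\rho_k\ge1$. The bound also covers Levenberg–Marquardt steps, cubic regularization and nonmonotone runs, as long as the constraint violation stays below an exponentially large level. Newton's method with no safeguard solves the same system in at most $n+3$ steps. For truncated conjugate gradient steps we prove a separate bound under a standard radius rule. On a linear program with three variables, the method takes at least $\rho/6$ iterations for an unbounded sequence of penalty parameters $\rho$, each with an open set of starting points.

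**Key Words:** Bilevel optimization; Active set; Quadratic penalty; Trust region; Semismooth Newton method; Exponential lower bound.

**MSC 2010:** 90C30, 90C60, 65K05, 49M15.

## 1 Introduction

In a bilevel problem, a leader minimizes $f_u(x_u,x_l)$ subject to $g_u(x_u,x_l)\le0$ and to the requirement that $x_l$ solve the problem of a follower. Replace the follower's problem by its Karush–Kuhn–Tucker (KKT) conditions, and let $x$ collect $x_u$, $x_l$ and the multipliers. The result has the form

$$
\min_x\ f_u(x)\quad\text{subject to}\quad P_i(x)=0\ \ (i\in E),\qquad P_i(x)\le0\ \ (i\in I). \tag{1.1}
$$

El-Sobky and Abo-Elnaga [10] treat (1.1) with the indicator matrix $Z(x)$ of Dennis, El-Alem and Williamson [8]. This matrix is diagonal. Its $i$th entry is 1 if $i\in E$ or $P_i(x)\ge0$, in which case we call the constraint *active*, and it is 0 otherwise. They minimize the penalty function

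$$
\ell(x;\rho)=f_u(x)+\rho\,\varphi(x),\qquad \varphi(x)=\tfrac12\|Z(x)P(x)\|^2, \tag{1.2}
$$

by steps taken from the subproblem

$$
\min_{\|s\|\le\delta_k}\ q_k(s)=f_u(x_k)+\nabla f_u(x_k)^Ts+\tfrac12s^TH_ks+\tfrac{\rho_k}{2}\|Z_k(P_k+\nabla P_k^Ts)\|^2. \tag{1.3}
$$

The scheme needs neither pivoting nor a null-space basis, and any number of constraints can enter or leave the model in one step. We ask whether it thereby escapes the combinatorial difficulty of inequality constraints. If it did, a good choice of $\delta_k$ and $\rho_k$ should at least solve linear systems of equations and inequalities in polynomially many steps.

For linear constraints, (1.3) is the semismooth Newton model, which has a long history. With a line search it gives the finitely terminating methods of Han [13], Bramley and Winnicka [5] and Mangasarian [17]. With a trust region it is used to train support vector machines [15]. Recent upper bounds for regularized semismooth Newton methods and for quadratic penalty methods are given in [2] and [12]. The growth of active-set iteration counts under mesh refinement is studied in [20].

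The lower bounds closest to ours leave the question open. The exponential examples for the simplex method [14] and for Wolfe's method [7, 9] concern particular pivot rules. The bound of Bach, Disser, Huiberts and Mosis [4] holds for all pivot rules of the classical active-set method, but on a nonconvex problem. The bound of Allamigeon, Benchimol, Gaubert and Joswig [1] for interior-point methods assumes that the iterates follow the central path, and its coefficients have exponential length. The slow examples for Newton-type methods in [6] are nonconvex functions fitted to a given method. The oracle bounds in [3] need a dimension at least as large as the number of steps.

We prove three results.

1. With exact solutions of (1.3), descent in $\ell$, nondecreasing $\rho_k\ge1$, and $\|\nabla f_u\|,\|H_k\|\le2^n$, the method needs $2^{n-1}$ accepted steps on a feasible linear system of polynomial encoding length (Theorem 3.8). One system and one starting point serve for all radii, even radii chosen with full knowledge of the problem.
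2. The unsafeguarded Newton method for $\varphi$ solves that system in at most $n+3$ steps from any point (Theorem 3.10). The exponential cost is therefore caused by the safeguard.
3. With the conjugate gradient steps and update rules of [10], and parameters in the usual ranges, the method can take $\rho/6$ iterations to minimize a linear function over an orthant in $\mathbb R^3$ (Theorem 4.1).

The first proof uses two known ideas. One is the construction of an exponentially oscillating solution path by repeated folding, as in [11, 14, 16, 19, 22]. The other is to count the segments of a polygon that follows such a path, as in [1]. A trust-region method is not required to follow any path. The new ingredient is a set of auxiliary constraints that forces it to do so for every choice of radii.

Section 2 describes the algorithms. Section 3 proves the first two results. Section 4 applies the lower bound to a bilevel problem and proves the third result, and Section 5 concludes.

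All norms are Euclidean, and $a^+=\max\{a,0\}$. The columns of $\nabla P$ are the constraint gradients. We write $P_k=P(x_k)$ and $Z_k=Z(x_k)$. The index $k$ counts accepted steps only.

## 2 Description of the Trust-Region Algorithms

### 2.1 How $s_k$ is computed

An *exact step* is a global solution of (1.3). By the optimality conditions of the subproblem [18], there is $\lambda_k\ge0$ with

$$
\nabla f_u(x_k)+H_ks_k+\rho_k\nabla P_kZ_k(P_k+\nabla P_k^Ts_k)+\lambda_ks_k=0. \tag{2.1}
$$

A *truncated step* is computed by Steihaug's method [21], which applies conjugate gradients to $q_k$ from $s=0$. If a direction has nonpositive curvature, or the next inner iterate would leave the ball, the method follows that direction to the boundary and stops. It also stops when $\|\nabla q_k(s)\|\le\varepsilon_0\|\nabla q_k(0)\|$.

### 2.2 How $s_k$ is tested and $\delta_k$ is updated

Put

$$
Ared_k=\ell(x_k;\rho_k)-\ell(x_k+s_k;\rho_k),\qquad Pred_k=q_k(0)-q_k(s_k).
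$$

The rule of [10] has parameters $0<\tau_1<\tau_2\le1$, $0<\eta_1<1<\eta_2$ and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$. A trial step is rejected if $Pred_k\le0$ or $Ared_k<\tau_1Pred_k$, and it is then recomputed with $\delta_k=\eta_1\|s_k\|$. After acceptance,

$$
\delta_{k+1}=\begin{cases}\max\{\delta_k,\delta_{\min}\}&\text{if }Ared_k<\tau_2Pred_k,\\ \min\{\delta_{\max},\max\{\delta_{\min},\eta_2\delta_k\}\}&\text{otherwise.}\end{cases} \tag{2.2}
$$

### 2.3 How $\rho_k$ is updated

The rule of [10], adapted from Yuan [23], keeps $\rho_k$ if

$$
Pred_k\ge\|\nabla\varphi(x_k)\|\min\{\|\nabla\varphi(x_k)\|,\delta_k\}, \tag{2.3}
$$

and doubles it otherwise.

We study two algorithms. The first leaves the radii and the penalty updates free.

**Algorithm 2.1** *(Exact steps, arbitrary parameters).* For $k=0,1,\dots$, choose a symmetric $H_k$, a radius $\delta_k>0$ and a penalty parameter $\rho_k$, with $1\le\rho_0\le\rho_1\le\cdots$. Choose them so that an exact step $s_k$ has $Ared_k\ge0$, and set $x_{k+1}=x_k+s_k$.

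**Algorithm 2.2** *(The method of [10]).* Take $H_k=\nabla^2f_u(x_k)$, compute truncated steps, and apply the rules of Sections 2.2 and 2.3.

We omit stopping tests. Stopping before our bounds are reached would return a point far from the solution.

## 3 Complexity Analysis

### 3.1 The test problem

Fix integers $n\ge3$ and $K\ge16^n$, and put $N=2^{n-1}$ and $\zeta=K^{-3}$. Write the unknown $x\in\mathbb R^{3n+2}$ as

$$
x=(t,\ K^{-10}u,\ K^{-10}y,\ K^{-24}z),\qquad t,u\in\mathbb R,\quad y\in\mathbb R^n,\quad z\in\mathbb R^{2n}. \tag{3.1}
$$

The trust region is a ball in $x$. Let $\beta_1=1$ and $\beta_{j+1}=\beta_j-4^{-j}$, so that $2/3<\beta_j\le1$. Define the following affine functions of $v=(t,u,y)$, where $j=1,\dots,n$:

$$
\begin{aligned}
r_0&=t-\tfrac38-u, & p&=u-r_0,\\
r_j&=t-\beta_j-y_j-4\sum_{i<j}y_i, &&\\
d_j&=r_j-2\zeta, & d_{n+j}&=-r_j-4p-2\zeta.
\end{aligned}
$$

Put $R_i=d_i-z_i$ for $i=1,\dots,2n$. The constraints of the test problem are

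$$
\begin{gathered}
t=0,\qquad u=0,\qquad 4^{-j}y_j=0,\qquad K^{-4}z_i=0,\\
r_0\le0,\qquad 4^{-j}r_j\le0,\qquad K^4R_i\le0,
\end{gathered} \tag{3.2}
$$

for $1\le j\le n$ and $1\le i\le2n$. For $K=16^n$, all data are dyadic rationals with $O(n)$ bits. The constraint violation is

$$
\varphi=\tfrac12\big(t^2+u^2+(r_0^+)^2\big)+h(t,y)+\tfrac12\sum_{i=1}^{2n}\big(K^{-8}z_i^2+K^8(R_i^+)^2\big), \tag{3.3}
$$

where

$$
h(t,y)=\tfrac12\sum_{j=1}^n16^{-j}\big(y_j^2+(r_j^+)^2\big).
$$

The starting point $x_0$ is given by

$$
t=2,\qquad u=\tfrac{13}{16},\qquad y=(\tfrac12,0,\dots,0),\qquad z_i=d_i^+. \tag{3.4}
$$

The parts of the construction work as follows. The minimizer of $h(t,\cdot)$ oscillates $N$ times as $t$ falls from 2 to $1/2$. The heavily weighted constraints $R_i\le0$ stop a step just after any $r_j$ changes sign. The scaling (3.1) makes these constraints leave the model again in time to stop the next sign change. The variable $u$ serves only to make the system feasible.

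Gradients of $r_j$ and $d_i$ are taken with respect to $v$. We have $\|\nabla r_j\|^2\le16j$ for $j\ge1$ and $\|\nabla d_i\|\le4\sqrt n+9$. Hence

$$
\sum_{j=1}^n16^{-j}\|\nabla r_j\|\le\tfrac12,\qquad \sum_{j=1}^n16^{-j}\|\nabla r_j\|^2\le\tfrac32,\qquad \sum_{i=1}^{2n}\|\nabla d_i\|\le\tfrac K4. \tag{3.5}
$$

**Lemma 3.1** *The test problem has the following properties.*

1. *The only feasible point is $x_*=0$, and all inequalities are strict there. The function $\varphi$ is 1-strongly convex in $x$, and $\|\nabla P\|^2\le K^{57}$.*
2. *At $x_0$ we have $p=0$, $\nabla_yh=0$, $\varphi<3$ and $\|x_0\|<3$.*
3. *If $\varphi(x)\le K/2$, then $\|v\|\le K$, $|r_j|,|d_i|\le K^2/2$, and $-K^5\le R_i\le\zeta/2$.*

*Proof.* At the origin, $r_0=-3/8$, $r_j=-\beta_j$ and $-2\le d_i\le-1/2$. In the variable $x$, the equations form a diagonal system whose entries are at least 1. Each of the $6n+3$ constraint gradients has squared norm at most $2K^{56}$. This proves part 1.

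At $x_0$ we have $r_0=u$, $r_1=y_1=1/2$, $r_j=-\beta_j$ for $j\ge2$, and $0\le z_i\le1$. Substitution gives part 2, since $\|x\|^2\le2\varphi(x)$.

If $\varphi\le K/2$, then (3.3) gives $\|v\|^2\le16^nK\le K^2$, $|z_i|\le K^{9/2}$ and $R_i\le K^{-7/2}$. The other bounds in part 3 follow from the gradient bounds. ∎

### 3.2 Assumptions

Let $\hat\varphi_k(x)=\frac12\|Z_kP(x)\|^2$. This is the quadratic obtained from $\varphi$ by freezing the active set of $x_k$. We consider any finite or infinite sequence that starts at (3.4) and satisfies:

**[A₁]** $\varphi(x_k)\le K/2$ for all $k$.

**[A₂]** For each step there is $\sigma_k\ge0$ such that $e_k=\nabla\hat\varphi_k(x_{k+1})+\sigma_k(x_{k+1}-x_k)$ has norm at most $K$.

Levenberg–Marquardt steps and cubic regularization steps for $\hat\varphi_k$ satisfy A₂ with $e_k=0$. Any acceptance test that keeps $\varphi(x_k)\le\varphi(x_0)$, monotone or not, gives A₁.

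**Lemma 3.2** *Let $f_u$ be continuously differentiable with $\|\nabla f_u\|\le2^n$ everywhere, and let $\|H_k\|\le2^n$. Then every run of Algorithm 2.1 on (3.2) from $x_0$ satisfies A₁ and A₂.*

*Proof.* Put $m=2^n$ and $D_i=f_u(x_0)-f_u(x_i)$. The condition $Ared_i\ge0$ gives $\varphi(x_{i+1})-\varphi(x_i)\le(D_{i+1}-D_i)/\rho_i$. Summation by parts yields

$$
\varphi(x_k)\le\varphi(x_0)+\frac{D_k}{\rho_{k-1}}+\sum_{i=1}^{k-1}\Big(\frac1{\rho_{i-1}}-\frac1{\rho_i}\Big)D_i.
$$

The weights of the $D_i$ are nonnegative and sum to $1/\rho_0\le1$.

Let $X=\max_{i\le k}\sqrt{2\varphi(x_i)}$. Then $\|x_i\|\le X$ and $D_i\le m(3+X)$ for $i\le k$. It follows that $X^2\le6+2m(3+X)$, so $X\le5m$. Since $25m^2\le K$, assumption A₁ holds.

Now divide (2.1) by $\rho_k$ and take $\sigma_k=\lambda_k/\rho_k$. Then $\|e_k\|\le m+m\|s_k\|\le m+10m^2\le K$. ∎

### 3.3 Main lemmas

The function $h(t,\cdot)$ is $16^{-n}$-strongly convex, and its minimizer $y^*(t)$ is continuous in $t$.

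**Lemma 3.3** *There are numbers $2=T_0>T_1>\dots>T_N=1/2$ such that the values $r_n(T_i,y^*(T_i))$ alternate in sign and have absolute value at least $4^{-n}$.*

*Proof.* Evaluate all functions at $(t,y^*(t))$. The equation $\nabla_yh=0$ reads

$$
y_j=r_j^++\omega_j,\qquad \omega_j=4\sum_{l>j}16^{j-l}r_l^+\ge0.
$$

Put $w_j=r_j+r_j^+$. Then $w_j$ has the sign of $r_j$, $|w_j|\le2|r_j|$, and $r_j-3r_j^+=-|w_j|$. From $r_{j+1}-r_j=4^{-j}-y_{j+1}-3y_j$ we obtain

$$
w_1=t-1-\omega_1,\qquad w_{j+1}=4^{-j}-|w_j|-3\omega_j-\omega_{j+1}.
$$

In particular $r_{j+1}^+\le4^{-j}/2$. Summing a geometric series gives $\omega_j\le\frac8{63}4^{-j}$, and therefore

$$
\tfrac12\,4^{-j}-|w_j|\ \le\ w_{j+1}\ \le\ 4^{-j}-|w_j|. \tag{3.6}
$$

We claim that $w_j$ alternates in sign, with $|w_j|\ge2\cdot4^{-j}$, at $2^{j-1}+1$ points running from 2 down to $1/2$. For $j=1$ the two endpoints have this property.

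Suppose the claim holds for $j$. At its points, (3.6) gives $w_{j+1}\le-4^{-j}$. Between two consecutive points $w_j$ has a zero, and there $w_{j+1}\ge2\cdot4^{-j-1}$. Adding these zeros proves the claim for $j+1$. The case $j=n$ is the lemma. ∎

In the next lemmas we fix one step. Unprimed quantities refer to $x_k$, primed quantities to $x_{k+1}$, and $\Delta$ denotes the increment. Write $\sigma=\sigma_k$ and $e_k=(e_t,e_u,e_y,e_z)$. Let $\theta_i=1$ if $R_i\ge0$ and $\theta_i=0$ otherwise, and put

$$
\gamma=K^{-20}\sigma,\qquad \alpha=K^{-40}\sigma,\qquad F_i=K^8\theta_iR_i'.
$$

By (3.1) and the chain rule, the equation in A₂ is equivalent to

$$
\nabla_v\hat\varphi_k(x')+(\sigma\Delta t,\ \gamma\Delta u,\ \gamma\Delta y)=(e_t,\ K^{-10}e_u,\ K^{-10}e_y), \tag{3.7}
$$

$$
z_i'-K^{16}\theta_iR_i'+\alpha\Delta z_i=K^{-16}(e_z)_i,\qquad i=1,\dots,2n. \tag{3.8}
$$

The constraints $K^4R_i\le0$ contribute the term $\sum_iF_i\nabla d_i$ to $\nabla_v\hat\varphi_k(x')$.

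**Lemma 3.4** *Assume A₁–A₂. Then*

$$
\gamma|\Delta t|\le K^{-6},\qquad \alpha|\Delta d_i|\le K^{-5}/4. \tag{3.9}
$$

*Moreover $|F_i|\le K^{-6}(1+\gamma)$, and there are numbers $\xi_i$ with $|\xi_i|\le K^{-5}$ such that*

$$
(1+\alpha+K^{16}\theta_i)R_i'=d_i'+\xi_i+\alpha R_i. \tag{3.10}
$$

*Proof.* Lemma 3.1 gives the crude bound $|F_i|\le K^{13}$. Together with (3.5), it gives

$$
\|\nabla_v\hat\varphi_k(x')\|\le K+K^2+K^{14}/4.
$$

By (3.7), $\|(\sigma\Delta t,\gamma\Delta u,\gamma\Delta y)\|\le K^{14}$. Hence $\gamma|\Delta t|\le K^{-6}$ and $\gamma\|\Delta v\|\le K^{14}$. Since $\alpha=K^{-20}\gamma$ and $\|\nabla d_i\|\le K/4$, we obtain (3.9).

Substituting $z_i=d_i-R_i$ in (3.8) gives (3.10) with $\xi_i=\alpha\Delta d_i-K^{-16}(e_z)_i$. By (3.9) and A₂, $|\xi_i|\le K^{-5}$.

If $\theta_i=0$, then $F_i=0$. If $\theta_i=1$, then $0\le R_i\le1$, and (3.10) gives $|F_i|\le K^{-8}(K^2+\alpha)\le K^{-6}(1+\gamma)$. ∎

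These estimates hold for every $\sigma\ge0$, which is why the radius plays no part in what follows. The next lemma is the blocking property.

**Lemma 3.5** *Assume A₁–A₂ and let $k<N$. If $d_i(x_k)\le-\zeta$, then $d_i(x_{k+1})\le\zeta$.*

*Proof.* Drop the index $i$. We first show by induction that at every $x_k$:

- (a) if $R<0$, then $z\le K^{-5}$;
- (b) if $R\ge0$, then $d\ge-(k+2)K^{-4}$.

Both hold at $x_0$, where $z=d^+$. Suppose that they hold at $x_k$.

If $R<0$, then (3.8) gives $(1+\alpha)z'\le\alpha z+K^{-15}$. Thus, whatever the sign of $R'$,

$$
R<0\quad\Longrightarrow\quad z'\le K^{-5}. \tag{3.11}
$$

If $R\ge0$ and $R'<0$, then (3.10) gives $d'+\xi\le R'$, so $z'=d'-R'\le K^{-5}$. This proves (a) at $x_{k+1}$.

For (b), it suffices to treat the case $R'\ge0$ and $d'<-2K^{-4}$. Here (3.10) gives $\alpha R\ge K^{-4}$. Hence $R>0$, and $R\le K^{-3}$ implies $\alpha\ge K^{-1}$. By (3.9), $|\Delta d|\le K^{-4}$. Property (b) at $x_k$ now yields $d'\ge-(k+3)K^{-4}$, which completes the induction.

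Finally, let $k<N$ and $d\le-\zeta$. Since $k+2<K$, property (b) forces $R<0$. By (3.11) and Lemma 3.1, $d'=z'+R'\le K^{-5}+\zeta/2\le\zeta$. ∎

Let $\hat h_k$ be the quadratic obtained from $h$ by freezing the active set of $x_k$, and put $G=\nabla_y\hat h_k$. The map $G$ is affine, and it agrees with $\nabla_yh$ at $x_k$.

**Lemma 3.6** *Assume A₁–A₂. Then $\|G(x_{k+1})\|\le\|G(x_k)\|+K^{-4}$. If $r_0(x_k)\ge0$, then also $|p(x_{k+1})|\le|p(x_k)|+K^{-4}$.*

*Proof.* Write $G'=G+M\Delta y+J\Delta t$. By (3.5), $K^{-1}I\preceq M\preceq2I$ and $\|J\|\le1$. The $y$-block of (3.7) is

$$
G'+\gamma\Delta y+W=0,\qquad W=\sum_iF_i\nabla_yd_i-K^{-10}e_y.
$$

Lemma 3.4 and (3.5) give $\|W\|\le K^{-5}(1+\gamma)/2$. Eliminating $\Delta y$, we obtain

$$
(M+\gamma I)G'=\gamma G+J\,\gamma\Delta t-MW.
$$

The matrices $\gamma(M+\gamma I)^{-1}$, $(M+\gamma I)^{-1}$ and $(M+\gamma I)^{-1}M$ have norms at most $1$, $K$ and $2/(1+\gamma)$, respectively. With (3.9), this gives $\|G'\|\le\|G\|+2K^{-5}$.

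If $r_0\ge0$, the frozen function contains $\frac12(u^2+r_0^2)$, whose derivative in $u$ is $p$. The same argument then applies to the $u$-block of (3.7), with $M=2$ and $J=-1$. ∎

**Lemma 3.7** *Assume A₁–A₂. Let $k\le N$, and suppose that $t>1/2$ at $x_0,\dots,x_{k-1}$. Then $|p(x_k)|\le kK^{-4}$, and $\|\nabla_yh\|\le3k\zeta$ on the whole polygonal line through $x_0,\dots,x_k$.*

*Proof.* The case $k=0$ is part of Lemma 3.1. Suppose that the conclusion holds for some $k<N$, and that $t>1/2$ at $x_k$. There $r_0=(t-\frac38-p)/2>0$. By Lemma 3.6,

$$
|p|,\ |p'|\le(k+1)K^{-4}\le\zeta/4.
$$

Fix $j\in\{1,\dots,n\}$. We consider two cases.

i) If $r_j<0$, then $d_j<-\zeta$. Lemma 3.5 gives $d_j'\le\zeta$, that is, $r_j'\le3\zeta$. So $r_j^+\le3\zeta$ on the segment $[x_k,x_{k+1}]$.

ii) If $r_j\ge0$, then $d_{n+j}\le-\zeta$. Lemma 3.5 gives $d_{n+j}'\le\zeta$, and hence $r_j'\ge-4\zeta$. So $|r_j^+-r_j|\le4\zeta$ on the segment.

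In both cases, freezing the active set changes $r_j^+$ by at most $4\zeta$ on the segment. By (3.5), $\|\nabla_yh-G\|\le2\zeta$ there.

By the induction hypothesis and Lemma 3.6, $\|G\|\le3k\zeta+\zeta$ at both endpoints. Since $G$ is affine, this bound holds on the segment. Adding the two bounds completes the induction. ∎

### 3.4 Iteration count when the violation is bounded

We can now prove the main result.

**Theorem 3.8** *Let $n\ge3$ and $K\ge16^n$. For the constraints (3.2), every sequence that starts at (3.4) and satisfies A₁–A₂ has*

$$
\|x_k-x_*\|>\tfrac12,\qquad \varphi(x_k)>\tfrac18,\qquad \|\nabla\varphi(x_k)\|>\tfrac12\qquad\text{for all }k<2^{n-1}.
$$

*In particular, this holds for every run of Algorithm 2.1 from that point with $\|\nabla f_u\|\le2^n$ and $\|H_k\|\le2^n$, whatever its radii and its nondecreasing penalty parameters $\rho_k\ge1$.*

*Proof.* By strong convexity, it suffices to show that $t>1/2$ at $x_k$ for all $k<N$. Suppose not, and let $k<N$ be the first index with $t\le1/2$.

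On the polygonal line through $x_0,\dots,x_k$, Lemma 3.7 and the strong convexity of $h(t,\cdot)$ give

$$
|r_n(t,y)-r_n(t,y^*(t))|\le4\sqrt n\cdot16^n\cdot3N\zeta\le K^{-1}<4^{-n}.
$$

The coordinate $t$ runs continuously along this line from 2 to at most $1/2$. Its first passages through $T_0,\dots,T_N$ occur in this order. By Lemma 3.3, the affine function $r_n$ alternates in sign at these $N+1$ points.

Thus $r_n$ must strictly rise and strictly fall in turn, $N$ times in all. It is monotone on each segment, so the line has at least $N$ segments. This contradicts $k<N$.

The last assertion follows from Lemma 3.2. ∎

The theorem also limits what radius selection can do against ill-conditioning. For a feasible linear system whose $\varphi$ is $\mu$-strongly convex, call $\|\nabla P\|^2/\mu$ its condition number. Given such a system and a starting point, consider the least number of steps in which some run of Algorithm 2.1 with $f_u=0$ and $H_k=0$ reduces $\varphi$ by a factor of 24. Let $S(\kappa)$ be the worst case of this number over all starting points and all systems with condition number at most $\kappa$.

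**Corollary 3.9** *For all sufficiently large $\kappa$, we have $\frac14\kappa^{1/228}\le S(\kappa)\le8\kappa$. The lower bound already holds with $O(\log\kappa)$ unknowns and constraints.*

*Proof.* For the lower bound, take $n=\lfloor(\log_2\kappa)/228\rfloor$ and $K=16^n$ in Lemma 3.1 and Theorem 3.8.

For the upper bound, put $L=\|\nabla P\|^2$, $g=\nabla\varphi(x_k)$ and $B=\nabla PZ_k\nabla P^T$. The step $s=-(B+LI)^{-1}g$ is exact for the radius $\|s\|$. Since $\nabla\varphi$ is $L$-Lipschitz,

$$
\varphi(x_k+s)\le\varphi(x_k)-\tfrac12g^T(B+LI)^{-1}g\le\varphi(x_k)-\frac{\|g\|^2}{4L}\le\Big(1-\frac1{2\kappa}\Big)\varphi(x_k).
$$

Hence $\lceil2\kappa\ln24\rceil\le8\kappa$ steps suffice. ∎

We have not tried to optimize the exponent.

### 3.5 Iteration count when every full step is accepted

**Theorem 3.10** *For the constraints (3.2), the Newton iteration $x_{k+1}=\arg\min\hat\varphi_k$ reaches $x_*$ in at most $n+3$ steps from any starting point.*

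*Proof.* Minimize $\hat\varphi_k$ first over $z$. Each active $R_i$ then leaves a term $\frac12(\nu d_i)^2$ with $0<\nu\le K^{-4}$.

In the variable $X=(t,u,4^{-1}y_1,\dots,4^{-n}y_n)$, what remains is to minimize $\|X\|^2+\|AX+a\|^2$. The components of $AX+a$ are the active functions $4^{-j}r_j$, with $0\le j\le n$, and the terms $\nu d_i$. The minimizer satisfies

$$
\|X'\|=\|A^T(I+AA^T)^{-1}a\|\le\|a\|/2.
$$

Each $4^{-j}r_j$ has an $X$-gradient of norm at most $3/2$. Its value at the origin is $-c_j$, where $c_0=3/8$ and $c_j=4^{-j}\beta_j$ for $j\ge1$. The numbers $c_j$ decrease. If $j$ is the least index with $r_j\ge0$, then

$$
\|a\|^2\le\sum_{l\ge j}c_l^2+8nK^{-8}\le\tfrac32c_j^2.
$$

For $i\le j$, it follows that $4^{-i}r_i'\le\frac34\sqrt{3/2}\,c_j-c_i<0$. So the least active index increases at each step. After at most $n+1$ steps, no $r_j$ is active.

At the next step $\|a\|^2\le8nK^{-8}$, which gives $\|v'\|\le K^{-2}$. All $r_j'$ and $d_i'$ are then negative, and so are all $R_i'=d_i'/(1+K^{16}\theta_i)$. No inequality is active at this point, and one more step gives $x_*$. ∎

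## 4 Application

### 4.1 A bilevel problem

Give the variable $t$ to a leader and the other coordinates $x_l$ of $x$ to a follower. The equations of (3.2) other than $t=0$ read $Dx_l=0$, where $D$ is diagonal and positive definite. Let the follower minimize $\frac12x_l^TDx_l$ without constraints. Let the leader's constraints be the inequalities of (3.2) together with $\pm t\le0$.

The KKT reformulation has the violation function (3.3), and it has the same model (1.3) wherever $t\ne0$. So Theorem 3.8 applies to each run up to its first iterate with $t\le1/2$. Algorithm 2.1 is therefore exponentially slow even for linear leader constraints and an unconstrained, strongly convex quadratic follower. Complementarity constraints are not needed for this.

### 4.2 Truncated steps on a linear program

Truncated steps need not satisfy A₂, so Theorem 3.8 does not cover Algorithm 2.2. That algorithm is slow for a different reason, which already appears on the problem

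$$
\min_{x\in\mathbb R^3}\ -(x)_1-(x)_2-(x)_3\quad\text{subject to}\quad x\le0. \tag{4.1}
$$

**Theorem 4.1** *Let $\tau_1\le1/4$, $\eta_1\le1/2$ and $\varepsilon_0\le1/2$, and fix any admissible values of the other radius parameters. Let $j$ be a sufficiently large integer, and apply Algorithm 2.2 to (4.1) with $\rho_0=\rho=5/(\delta_{\min}\eta_1^j)$. Then there is a nonempty open set of strictly feasible starting points, with $\|x_0\|<2$, from which*

$$
\rho_k=\rho\quad\text{and}\quad(x_k)_1<-\tfrac12\qquad\text{for all }k\le\rho/6.
$$

*Proof.* Use the variable $X=\rho x$, and multiply radii and function values by $\rho$. This preserves the steps and the ratio test. The merit function becomes

$$
\psi(X)=-X_1-X_2-X_3+\tfrac12\|X^+\|^2.
$$

Let $\mathcal T$ be the open set of points with $X_1<-3$ whose last two coordinates are, in some order, $1+b$ and $c$, where

$$
\tfrac32<b<\tfrac{19}{10},\qquad -\tfrac13<c<-\tfrac1{19}.
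$$

*The trial steps in $\mathcal T$.* By symmetry, let $X=(X_1,1+b,c)$. The model has gradient $(-1,b,-1)$ and Hessian $\operatorname{diag}(0,1,0)$. Put $A=b+2/b$, so that $8<A^2<8.72$.

The first conjugate gradient iterate is $(A/b)(1,-b,1)$. Since $A/b<2$, its norm is less than 5. The model gradient there is $-(1,2/b,1)$. The relative residual is $\sqrt2/b>\varepsilon_0$, so the inner iteration continues.

The second direction is a positive multiple of $(1,0,1)$ and has zero curvature. For a radius $\delta\ge5$, the trial step is therefore

$$
s=(L,-A,L),\qquad L=\sqrt{(\delta^2-A^2)/2}.
$$

It leads to the point $(X_1+L,\ 1-2/b,\ c+L)$, whose second coordinate is negative.

*The accepted step.* Suppose that the iteration starts with the unscaled radius $\delta_{\min}$. The scaled trial radii are then $5\eta_1^{-j},5\eta_1^{-j+1},\dots$, and those larger than 5 are at least 10. For these we have $L>6.7$, and

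$$
Ared\le2L-A+\tfrac12(1+b)^2-\tfrac12(c+L)^2\le2L+1.41-\tfrac12\big(L-\tfrac13\big)^2<0.
$$

They are all rejected. For $\delta=5$ we have $2.85<L<2.92$, and so

$$
2.5<c+L<2.9,\qquad -\tfrac13<1-\tfrac2b<-\tfrac1{19}. \tag{4.2}
$$

Moreover,

$$
Pred=2L+\tfrac12\big(b^2-4/b^2\big)>5.7,\qquad Pred-Ared\le\tfrac12(c+L)^2<4.21.
$$

Thus $Ared>Pred/4$, and the step is accepted. It increases $X_1$ by less than 3. By (4.2), the new point lies in $\mathcal T$ as long as its first coordinate is below $-3$.

*The updates.* The unscaled accepted radius is $5/\rho$. For large $j$, rule (2.2) resets it to $\delta_{\min}$. In unscaled terms, $Pred_k>5.7/\rho$ and $\|\nabla\varphi(x_k)\|<2.9/\rho$. So (2.3) holds when $\rho\ge2$, and the penalty parameter is kept. The argument can therefore be repeated.

*Entering $\mathcal T$.* At a strictly feasible point the model is linear. The trial steps are $L(1,1,1)$ with $L=\rho\delta_0\eta_1^i/\sqrt3$, $i=0,1,\dots$. For large $j$, one of these values, say $L_0$, lies in $[7,7/\eta_1)$.

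Start at $\bar X-L_0(1,1,1)$, where $\bar X\in\mathcal T$ and $-\rho-1<\bar X_1<-\rho$. These starting points form an open set and are strictly feasible. Their unscaled norm is less than 2 for large $j$.

Any trial before $L_0$ has $L\ge2L_0$. With $Y=L-L_0\ge\max\{7,L/2\}$, it satisfies

$$
Ared\le6Y-\tfrac12\big(Y+\tfrac52\big)^2<0,
$$

so it is rejected. The trial $L_0$ has $Pred\ge21$ and $Pred-Ared<4.21$, so it is accepted and leads to $\bar X$. For large $j$ the radius is reset to $\delta_{\min}$. Condition (2.3) holds because $\nabla\varphi(x_0)=0$.

Consequently $X_1<-\rho+3k\le-\rho/2$ at every iterate with $k\le\rho/6$. ∎

The choice $\rho_0=1$ made in [10] is covered by rescaling. Divide the objective of (4.1) by $4\rho$ and its constraints by 2. With penalty parameter 1, the merit function is then the previous one divided by $4\rho$, so the steps are unchanged. Condition (2.3) still holds, because $5.7/(4\rho^2)>(2.9/(4\rho))^2$.

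For rational $\delta_{\min}$ and $\eta_1$, this linear program has $O(j)$ bits. The number of iterations is thus exponential in the input length, in dimension three.

## 5 Conclusions

The active-set penalty model does not remove the combinatorial cost of inequality constraints. With exact steps in a Euclidean trust region, one feasible linear system forces exponentially many steps on every descent run from a given point. Changing the radius rule or the nondecreasing penalty schedule cannot repair this, although unsafeguarded Newton steps solve the system in linearly many iterations. With truncated conjugate gradient steps and the update rules of [10], the iteration count can grow linearly in the penalty parameter on a linear program with three bounds.

Theorem 3.8 does not cover trust-region norms adapted to the data, a line search along the step, or models that retain inactive constraints. Theorem 4.1 concerns one radius rule. We do not know whether truncated steps admit an exponential lower bound that holds for all radii.

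## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom., 2(2018), 140–178.

[2] A. Alphonse, P. Dvurechensky, and C. Sirotenko, Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069 (2026).

[3] Y. Arjevani, O. Shamir, and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, Math. Program., 178(2019), 327–360.

[4] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648 (2025).

[5] R. Bramley and B. Winnicka, Solving linear inequalities in a least squares sense, SIAM J. Sci. Comput., 17(1996), 275–286.

[6] C. Cartis, N. Gould, and Ph. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim., 20(2010), 2833–2852.

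[7] J. De Loera, J. Haddock, and L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, SIAM J. Comput., 49(2020), 138–169.

[8] J. Dennis, M. El-Alem, and K. Williamson, A trust-region approach to nonlinear systems of equalities and inequalities, SIAM J. Optim., 9(1999), 291–315.

[9] Y. Disser and N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680 (2026).

[10] B. El-Sobky and Y. Abo-Elnaga, A penalty method with trust-region mechanism for nonlinear bilevel optimization problem, preprint, November 2017.

[11] Y. Fathi, Computational complexity of LCPs associated with positive definite symmetric matrices, Math. Program., 17(1979), 335–344.

[12] F. Goyens and G. Grapiglia, Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints, arXiv:2601.02134 (2026).

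[13] S.-P. Han, Least-squares solution of linear inequalities, Technical Report 2141, Mathematics Research Center, University of Wisconsin–Madison, 1980.

[14] V. Klee and G. Minty, How good is the simplex algorithm?, in Inequalities III, Academic Press (1972), 159–175.

[15] C.-J. Lin, R. Weng, and S. Keerthi, Trust region Newton method for large-scale logistic regression, J. Mach. Learn. Res., 9(2008), 627–650.

[16] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, Proc. 29th International Conference on Machine Learning (2012).

[17] O. Mangasarian, A finite Newton method for classification, Optim. Methods Softw., 17(2002), 913–929.

[18] J. Moré and D. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput., 4(1983), 553–572.

[19] K. Murty, Computational complexity of parametric linear programming, Math. Program., 19(1980), 213–219.

[20] I. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622 (2026).

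[21] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, SIAM J. Numer. Anal., 20(1983), 626–637.

[22] M. Telgarsky, Benefits of depth in neural networks, Proc. 29th Conference on Learning Theory (2016), 1517–1539.

[23] Y. Yuan, On the convergence of a new trust region algorithm, Numer. Math., 70(1995), 515–539.
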